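\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\clip}[1]{\left\langle #1\right\rangle}
\newcommand{\vote}{\hat f_{\mathrm{vote}}}
\newcommand{\eps}{\varepsilon}

\title{On the Value of Additional Training Domains\\ When All Domains Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If the density ratio between any two domains is at most $\rho$, then enough data from a single domain solves the Domain Generalisation (DG) problem. We determine what further domains are worth. With $n$ random domains, $m$ examples from each, and a well-specified class of VC dimension $d\geq2$, the minimax expected risk is of order $\frac{d}{mn}\min\{m,1+\rho/n\}$, capped at one. It can therefore fall quadratically in $n$. We also find the minimax rate at every confidence level. Both rates are attained, without tuning, by a majority vote of three Empirical Risk Minimisers (ERMs) trained on disjoint groups of domains. For some classes, ERM and every other proper learner lose a squared logarithm, and we show that this is tight. If the density ratio is bounded only on average, the loss is polynomial: with three domains, proper learners converge no faster than $m^{-3/4}$, while voting achieves $m^{-1}$. For misspecified classes, the worst-case minimax excess risk is of order $\sqrt{d/(mn)}+\sqrt{\min\{d,(\rho-1)^2/\rho\}/n}$, and ERM attains it.
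\end{abstract}

\section{Introduction}
A model trained on data from a few hospitals, cameras or countries is often deployed at many others. Domain Generalisation (DG) describes this situation by treating the sites, or domains, as random draws from a common environment \citep{blanchard2011}. Recruiting a new domain usually costs much more than collecting another example from an existing one, so it is important to know what a new domain buys. It is equally important to know whether a specialised algorithm is needed to obtain that benefit, since Empirical Risk Minimisation (ERM) on the pooled data is hard to beat in practice \citep{gulrajani2021}.

\citet{gouk2022} study the limits of DG in three settings. In one of them, any two domains have a density ratio of at most $\rho$. Given $n$ domains with $m$ examples each and a class of VC dimension $d$, their bound on the excess risk of ERM is of order $\rho\sqrt{d/(mn)}$, plus $\rho-1$ times the training error. Their lower bound comes from environments with only one domain. The complexity terms on both sides depend on the data only through the product $mn$. They conclude that one domain is enough when the class contains the labelling function, and that there is little room to improve on ERM.

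This leaves a natural question: \emph{if one domain is enough, what are the others worth?} The answer lies in the factor $\rho$ that separates the two bounds, and this factor can be very large. We show that, for a well-specified class, $n$ domains reduce it to $1+\rho/n$, whatever the dimension of the class. We also show that ERM can fail to obtain the whole of this reduction.

Our contributions are as follows:
\begin{itemize}
\item For every well-specified class with $2\leq d<\infty$, we determine the minimax risk up to a universal constant, jointly in $m$, $n$, $\rho$, $d$ and the confidence level. A vote of three ERMs trained on disjoint groups of domains attains it.
\item We determine the worst-case expected risk of ERM and of the best proper learner. It can exceed the minimax risk by a squared logarithm, and by a power of $m$ if the density ratio is bounded only on average.
\item For an arbitrary learning algorithm, we bound the error of the vote on new domains by $O(1+\rho/n)$ times the error of a voter on its own domains.
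\item For misspecified classes, we determine the worst-case minimax excess risk, and find that ERM is optimal.
\end{itemize}

\section{Related Work}
Bounds for the two-level model of DG go back to \citet{blanchard2011}; see also \citet{blanchard2021} and \citet{garg2021}. The closest work to ours is that of \citet{gouk2022}, whose setting we adopt. For a well-specified class, their bound can be sharpened with existing tools. A change of measure combined with realisable VC theory gives the rate $\rho d/(mn)$, and an optimal PAC learner applied to one example per domain gives $d/n$. Our rate improves on the better of these by a factor as large as $n$, and is optimal. \citet{dwork2025} characterise the number of domains needed to keep the error below a threshold on most new domains, and \citet{dwork2026} reduce the number of examples needed for that task. These results do not quantify the effect of a density ratio bound.

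Density ratios and related quantities are standard in the analysis of transfer from a fixed source to a fixed target \citep{hanneke2019,ma2023}. In particular, \citet{ma2023} show that a constrained least squares estimator can be suboptimal for kernel regression under a bounded ratio. Our gains have a different origin: training and test domains are exchangeable, so the regions that training under-represents are random. Random density ratios are also studied by \citet{jeong2024}, in an asymptotic model of dense perturbations.

Majority votes remove the logarithmic factor suffered by ERM in i.i.d.\ realisable learning \citep{hanneke2016,larsen2023}. \citet{adenali2024} proved that three independent ERMs are enough in expectation, and \citet{rawal2026} extended this to all confidence levels. Our algorithm is theirs, with the split made between domains, and Lemma~\ref{lem:vote} adapts the moment recursion of \citet{rawal2026}. The main new ingredient in our upper bound is the control of the region that the training domains under-represent. Our lower bounds for proper learners build on the coupon collector arguments of \citet{auer2007} and \citet{bousquet2020}. Bounding the error of a vote by the probability that two voters err together is also a known device \citep{masegosa2020}.

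\section{Domain Generalisation with Overlapping Domains}
\paragraph{The learning problem}
A domain is a distribution $P$ on $X\times\{-1,1\}$, and an environment $E$ is a distribution over domains. The training set $S$ consists of $m$ i.i.d.\ examples from each of $n$ independent domains $P_1,\dots,P_n\sim E$, and records which domain produced each example. The risk and transfer risk of a classifier are
\[
L_P(f)=\Pr_{(x,y)\sim P}(f(x)\neq y),\qquad L_E(f)=\E_{P\sim E}L_P(f).
\]
We fix a class $\gF\subseteq\{-1,1\}^X$ of VC dimension $1\leq d<\infty$. A learner may be randomised and may return any classifier. It is \emph{proper} if it always returns a member of $\gF$; the minimax risk of \citet{gouk2022} is defined over proper learners. An ERM rule is any fixed map that returns a member of $\gF$ with the fewest training errors, and $\hat f$ denotes its output on $S$.

The set $\gE_\rho$ consists of the environments whose domains share the conditional distribution of $y$ given $x$ (covariate shift) and satisfy $dP/dP'\leq\rho$ for every pair. The class is \emph{well-specified} for $E$ if $L_E(f^*)=0$ for some $f^*\in\gF$. We write $\gE^0_\rho$ for the set of such environments in $\gE_\rho$.

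\paragraph{Densities}
Define the mean domain, the training mixture, and two densities by
\[
\bar P=\E_{P\sim E}P,\qquad \hat P=\frac1n\sum_{j=1}^nP_j,\qquad w_P=\frac{dP}{d\bar P},\qquad W=\frac{d\hat P}{d\bar P}=\frac1n\sum_{j=1}^n w_{P_j}.
\]
Then $L_E=L_{\bar P}$, whereas $L_{\hat P}$ is the error on fresh data from the training domains. Let $\mu(z)$ be the essential infimum of $w_P(z)$ over $P\sim E$. For $E\in\gE_\rho$ and $\bar P$-almost every $z$,
\begin{equation}\label{eq:mu}
\E\, w_P(z)=1\qquad\text{and}\qquad \frac1\rho\leq\mu(z)\leq w_P(z)\leq\rho\mu(z)\quad\text{almost surely.}
\end{equation}

\paragraph{The domain vote}
For $n\geq3$, form three disjoint groups of $k=\lfloor n/3\rfloor$ domains. The \emph{domain vote} of a learner runs it independently on each group and predicts the majority label. We write $\vote$ for the domain vote of an arbitrary ERM rule.

Throughout, $\clip{z}=\min\{1,z\}$ and $\kappa=(\rho-1)^2/\rho$. The symbols $c$, $C$ and $\ell_0$ denote positive universal constants, and $c$ and $C$ may change between occurrences. We make the customary measurability assumptions. Every environment in our lower bounds is finitely supported.

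\section{What Is an Additional Domain Worth?}
We start with well-specified classes, comparing the best possible learner with ERM. We then weaken the density ratio assumption, and finally allow the class to be misspecified.

\subsection{The Well-Specified Setting}
For $t\geq1$, define
\begin{equation}\label{eq:rate}
\eps(t)=\clip{\frac{d+t}{mn}+\frac dn\clip{\frac{\rho}{mn}}+\clip{\frac tn}\clip{\frac{\rho(d+t)}{mn}}}.
\end{equation}
Expected risks will be expressed through
\[
\Gamma(s)=\min\Big\{m,\ \rho,\ 1+\frac{\rho s}{n}\Big\},\qquad \eps_0=\clip{\Gamma(1)\frac{d}{mn}},\qquad \ell=\ln\frac{e}{\eps_0}.
\]

\subsubsection{The Minimax Risk}
\begin{theorem}\label{thm:upper}
Let $n\geq3$ and $E\in\gE_\rho^0$. Then $\E L_E(\vote)\leq C\eps_0$. For every $\delta\in(0,1/e]$, with probability at least $1-\delta$,
\[
L_E(\vote)\leq C\,\eps(\ln(1/\delta)).
\]
\end{theorem}
Appendix~\ref{app:upper} contains the proof. Neither bound can be improved, for any class of dimension at least two.

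\begin{theorem}\label{thm:lower}
Let $\gF$ be any class with $d\geq2$, let $m,n,\rho\geq1$, and let $\delta\in(0,1/8]$. For every learner $\gA$ there is an $E\in\gE_\rho^0$ such that
\[
\Pr\big(L_E(\gA(S))\geq c\,\eps(\ln(1/\delta))\big)>\delta.
\]
There is also an $E\in\gE_\rho^0$ with $\E L_E(\gA(S))\geq c\,\eps_0$.
\end{theorem}
Appendix~\ref{app:lower} contains the proof.

\textbf{Discussion}\quad As domains are added, the minimax expected risk passes through three phases. Up to constants and the cap at one, it equals
\[
\frac dn\quad\text{for } n\leq\frac\rho m,\qquad\quad \frac{\rho d}{mn^2}\quad\text{for }\frac\rho m\leq n\leq\rho,\qquad\quad \frac d{mn}\quad\text{for } n\geq\rho.
\]
In the first phase, a whole domain is worth one example. In the second, a new domain both supplies data and improves the coverage of the data, so the risk falls quadratically. In the third, the sample is as useful as $mn$ independent draws from $\bar P$. A fixed budget of examples should therefore be spread over about $\rho$ domains if possible, regardless of $d$.

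The confidence level also behaves differently from the i.i.d.\ case. If $t=\ln(1/\delta)\leq n$ and $\rho(d+t)\leq mn$, the rate is $(1+\rho t/n)(d+t)/(mn)$. This contains the product $d\ln(1/\delta)$, where i.i.d.\ learning has only the sum. The vote achieves all these rates without knowing $\rho$ or $\delta$. The case $\rho=m=1$ is the theorem of \citet{rawal2026}.

\subsubsection{The Risk of ERM and of Proper Learners}
\begin{theorem}\label{thm:erm}
Let $\eps_{\mathrm{ERM}}=\clip{\Gamma(\ell)\,d\ell/(mn)}$.
\begin{enumerate}
\item[(i)] For every class, ERM rule and $E\in\gE_\rho^0$, we have $\E L_E(\hat f)\leq C\eps_{\mathrm{ERM}}$.
\item[(ii)] For each $d\geq2$ there is a class $\gF_d$ of VC dimension $d$ such that, for all $m,n,\rho$, every proper learner has expected transfer risk at least $c\,\eps_{\mathrm{ERM}}$ on some $E\in\gE_\rho^0$.
\end{enumerate}
\end{theorem}

One might hope to repair ERM with a vote that ignores the domains, as in i.i.d.\ learning. The next result shows that the choice of split matters.

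\begin{proposition}\label{prop:split}
Let $d\geq2$, $\ell_0\leq\ell\leq n$ and $32n\ell\leq\rho\leq mn$. There are an ERM rule for $\gF_d$ and an $E\in\gE_\rho^0$ with the following property. Take any finite collection of subsamples, chosen independently of the data, each containing at least a quarter of the examples of every domain. The majority vote of the rule over these subsamples has expected transfer risk at least $c\,\ell\eps_0$.
\end{proposition}
Both results are proved in Appendix~\ref{app:erm}.

\textbf{Discussion}\quad When $\ell\leq n\leq\rho\leq mn/\ell$, the ratio $\eps_{\mathrm{ERM}}/\eps_0$ is of order $\ell^2$. One logarithm is familiar: a proper learner can be forced to err on a region that the examples happened to miss. The second appears because it can also be forced to err on a region that the \emph{domains} happened to under-represent. No penalty or reweighting scheme avoids this while its output stays in $\gF_d$. Voters that share all their domains also share the under-represented regions, which is why they can still pay a logarithm.

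\subsection{The Average Density Ratio Setting}
We now allow occasional large ratios. Let $\gE_\rho^{\mathrm{avg}}\supseteq\gE_\rho$ consist of the covariate shift environments with mutually absolutely continuous domains such that, for independent $P,P'\sim E$,
\[
\E\Big[\frac{dP}{dP'}(z)\Big]=\E\Big[\frac1{w_{P'}(z)}\Big]\leq\rho\qquad\text{for $\bar P$-almost every }z.
\]
An example is given by the mixtures $P=\sum_i\alpha_iQ_i$ of fixed components that \citet{gouk2022} discuss, when the components share a labelling function. Here $w_P(z)$ is a convex combination, with non-random coefficients, of the variables $\alpha_i/\E\alpha_i$. By convexity, the condition holds with $\rho=\max_i\E[\alpha_i]\,\E[1/\alpha_i]$. For Dirichlet weights with all parameters at least two, this is at most two, although the ratios themselves can be unbounded.

The following bound holds for any learning algorithm and involves no hypothesis class.

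\begin{theorem}\label{thm:transfer}
Let $n\geq3$. Let $\gA$ be any learner, and let $\eps_{\mathrm{in}}$ be its expected risk, when trained on $k=\lfloor n/3\rfloor$ random domains, under the mixture of those same domains. The expected transfer risk of the domain vote of $\gA$ is at most
\[
3\Big(1+\frac\kappa k\Big)\eps_{\mathrm{in}}\quad\text{if }E\in\gE_\rho,\qquad\text{and}\qquad 3\rho\,\eps_{\mathrm{in}}\quad\text{if }E\in\gE_\rho^{\mathrm{avg}}.
\]
\end{theorem}
Appendix~\ref{app:transfer} contains the proof. The second bound leads to a polynomial separation.

\begin{theorem}\label{thm:avg}
Consider environments for which the class is well-specified.
\begin{enumerate}
\item[(i)] If $m,n\geq3$, a two-level vote of nine ERMs has expected transfer risk at most $C\rho d/(mn)$ on every $E\in\gE_\rho^{\mathrm{avg}}$.
\item[(ii)] Every ERM rule satisfies $\E L_E(\hat f)\leq C\big(\rho d\ln(e+mn/d)/m\big)^{n/(n+1)}$ on every $E\in\gE_\rho^{\mathrm{avg}}$.
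\item[(iii)] If $d\geq2$ and $mn\geq3\cdot2^{n+1}d$, every proper learner for $\gF_d$ has expected transfer risk at least $\frac1{48}\big(d/(mn)\big)^{n/(n+1)}$ on some $E\in\gE_2^{\mathrm{avg}}$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:avg} contains the proof.

\textbf{Discussion}\quad Many DG benchmarks have a handful of domains and many examples in each. For fixed $n$, the worst-case exponent of $m$ is exactly $n/(n+1)$, both for ERM and for the best proper learner. Voting has exponent one as soon as three domains are available. Theorem~\ref{thm:transfer} allows label noise and applies to models whose complexity bounds are vacuous. The quantity $\eps_{\mathrm{in}}$ can be estimated by ordinary in-domain validation.

\subsection{The Misspecified Setting}
We return to $\gE_\rho$, and no longer assume that any member of $\gF$ is perfect. The excess risk of $\gA$ is $\E L_E(\gA(S))-\inf_{f\in\gF}L_E(f)$.

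\begin{theorem}\label{thm:agnostic}
Let
\[
\eps_{\mathrm{mis}}=\clip{\sqrt{\frac d{mn}}+\sqrt{\frac{\min\{d,\kappa\}}n}}.
\]
Every ERM rule has excess risk at most $C\eps_{\mathrm{mis}}$ on every $E\in\gE_\rho$. Conversely, for all $d,m,n,\rho$ there is a class of VC dimension $d$ for which every learner has excess risk at least $c\,\eps_{\mathrm{mis}}$ on some $E\in\gE_\rho$.
\end{theorem}
Appendix~\ref{app:agnostic} contains the proof.

\textbf{Discussion}\quad This closes the gap between the upper and lower bounds of \citet{gouk2022} for worst-case VC classes, and confirms their assessment of ERM in this regime. A term of order $n^{-1/2}$ is unavoidable for every $\rho>1$. Its coefficient stops growing once $d$ exceeds $\kappa$. Beyond that point, a larger model needs more examples but no more domains.

\section{Conclusion}
Under a bounded density ratio and a well-specified class, $n$ domains reduce the cost of distribution shift from a factor of $\rho$ to a factor of order $1+\rho/n$. Three ERMs trained on separate domains obtain the optimal rate at every confidence level. Proper learners can lose a squared logarithm, or a power of the sample size when the ratio is bounded only on average. Under unrestricted misspecification, ERM is optimal. We have not determined the exact excess risk for small positive amounts of misspecification. We also leave open whether a learner that ignores domain identities can attain the rate of Theorem~\ref{thm:upper}, since Proposition~\ref{prop:split} excludes only one family of such learners.

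\begin{thebibliography}{99}
\bibitem[Aden-Ali et~al.(2024)]{adenali2024} I.~Aden-Ali, M.~M. H{\o}gsgaard, K.~G. Larsen, and N.~Zhivotovskiy. Majority-of-three: The simplest optimal learner? In \emph{COLT}, 2024.
\bibitem[Anthony and Bartlett(1999)]{anthony1999} M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem[Auer and Ortner(2007)]{auer2007} P.~Auer and R.~Ortner. A new PAC bound for intersection-closed concept classes. \emph{Machine Learning}, 2007.
\bibitem[Blanchard et~al.(2011)]{blanchard2011} G.~Blanchard, G.~Lee, and C.~Scott. Generalizing from several related classification tasks to a new unlabeled sample. In \emph{NIPS}, 2011.
\bibitem[Blanchard et~al.(2021)]{blanchard2021} G.~Blanchard, A.~A. Deshmukh, \"U.~Dogan, G.~Lee, and C.~Scott. Domain generalization by marginal transfer learning. \emph{JMLR}, 2021.
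\bibitem[Blumer et~al.(1989)]{blumer1989} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{JACM}, 1989.
\bibitem[Boucheron et~al.(2003)]{boucheron2003} S.~Boucheron, G.~Lugosi, and P.~Massart. Concentration inequalities using the entropy method. \emph{Annals of Probability}, 31(3):1583--1614, 2003.
\bibitem[Boucheron et~al.(2013)]{boucheron2013} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Bousquet et~al.(2020)]{bousquet2020} O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.
\bibitem[Dwork et~al.(2025)]{dwork2025} C.~Dwork, L.~Hu, and H.~Shao. How many domains suffice for domain generalization? A tight characterization via the domain shattering dimension. arXiv:2506.16704, 2025.
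\bibitem[Dwork et~al.(2026)]{dwork2026} C.~Dwork, A.~Ghasemi, and L.~Hu. Rural readiness: Domain generalization with adversarially chosen domains. arXiv:2610.40468, 2026.
\bibitem[Ehrenfeucht et~al.(1989)]{ehrenfeucht1989} A.~Ehrenfeucht, D.~Haussler, M.~Kearns, and L.~Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 1989.
\bibitem[Garg et~al.(2021)]{garg2021} V.~K. Garg, A.~Kalai, K.~Ligett, and Z.~S. Wu. Learn to expect the unexpected: Probably approximately correct domain generalization. In \emph{AISTATS}, 2021.
\bibitem[Gouk et~al.(2022)]{gouk2022} H.~Gouk, O.~Bohdal, D.~Li, and T.~Hospedales. On the limitations of general purpose domain generalisation methods. arXiv:2202.00563, 2022.
\bibitem[Gulrajani and Lopez-Paz(2021)]{gulrajani2021} I.~Gulrajani and D.~Lopez-Paz. In search of lost domain generalization. In \emph{ICLR}, 2021.
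\bibitem[Hanneke(2016)]{hanneke2016} S.~Hanneke. The optimal sample complexity of PAC learning. \emph{JMLR}, 2016.
\bibitem[Hanneke and Kpotufe(2019)]{hanneke2019} S.~Hanneke and S.~Kpotufe. On the value of target data in transfer learning. In \emph{NeurIPS}, 2019.
\bibitem[Jeong and Rothenh\"ausler(2024)]{jeong2024} Y.~Jeong and D.~Rothenh\"ausler. Out-of-distribution generalization under random, dense distributional shifts. arXiv:2404.18370, 2024.
\bibitem[Larsen(2023)]{larsen2023} K.~G. Larsen. Bagging is an optimal PAC learner. In \emph{COLT}, 2023.
\bibitem[Ma et~al.(2023)]{ma2023} C.~Ma, R.~Pathak, and M.~J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. \emph{Annals of Statistics}, 2023.
\bibitem[Masegosa et~al.(2020)]{masegosa2020} A.~R. Masegosa, S.~S. Lorenzen, C.~Igel, and Y.~Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. In \emph{NeurIPS}, 2020.
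\bibitem[Rawal and Zhivotovskiy(2026)]{rawal2026} D.~Rawal and N.~Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.
\bibitem[Wyner(1975)]{wyner1975} A.~D. Wyner. The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory}, 1975.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
When the class is well-specified, we identify each domain with its marginal on $X$. The error sets $\{x:f(x)\neq f^*(x)\}$, $f\in\gF$, form a family of VC dimension $d$. The error set $A$ of $\hat f$ contains no training point.

We begin with a local form of the double sampling argument of \citet{blumer1989}. The symbol $\bot$ stands for a discarded example.

\begin{lemma}\label{lem:net}
Let $Z_1,\dots,Z_N$ be independent elements of $X\cup\{\bot\}$, and put $\Lambda(B)=\sum_i\Pr(Z_i\in B)$ for $B\subseteq X$. Suppose $t,u\geq1$ and $\Lambda(X)\leq e^u(d+t)$. With probability at least $1-2e^{-t}$, every error set $B$ containing no $Z_i$ satisfies $\Lambda(B)\leq12(du+t)$.
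\end{lemma}
\begin{proof}
Put $\lambda=12(du+t)$, and let $(Z_i')$ be an independent copy of $(Z_i)$. By Chebyshev's inequality, a set with $\Lambda(B)>\lambda$ contains at least $\lambda/2$ of the $Z_i'$ with probability at least $1-4/\lambda\geq1/2$. The failure probability is therefore at most twice the probability that some error set contains no $Z_i$ and at least $\lambda/2$ of the $Z_i'$.

Swap each pair $(Z_i,Z_i')$ independently with probability $1/2$, which preserves the joint law. A fixed set has the above property with probability at most $2^{-\lambda/2}$ over the swaps. Let $M$ count the entries of the double sample that lie in $X$. Independence gives $\E\binom Mi\leq(2\Lambda(X))^i/i!$. With $s=2e^u(1+t/d)$, Sauer's lemma bounds the expected number of traces on the double sample by
\[
\sum_{i\leq d}\E\binom Mi\leq\sum_{i\leq d}\frac{(sd)^i}{i!}\leq(es)^d\leq e^{3du+t}.
\]
The claim follows because $2^{-\lambda/2}\leq e^{-4(du+t)}$.
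\end{proof}

Write $b(t)=(d+t)/(mn)$, and fix $R\subseteq X$ and $t,u\geq1$. We use the lemma in two ways. First, keep the first example of each domain if it lies in $R$, and discard the others. The first examples are i.i.d.\ from $\bar P$, so with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:first}
\bar P(A\cap R)\leq\frac{12(du+t)}n,\qquad\text{provided }n\bar P(R)\leq e^u(d+t).
\end{equation}
Second, condition on the domains and fix $\tau>0$. Keep each example $x\in R\cap\{W\geq\tau\}$ independently with probability $\tau/W(x)$, and discard the others. Then $\Lambda$ is $mn\tau\bar P$ restricted to $R\cap\{W\geq\tau\}$. With probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:thin}
\bar P(A\cap R\cap\{W\geq\tau\})\leq\frac{12(du+t)}{mn\tau},\qquad\text{provided }\tau\bar P(R)\leq e^ub(t).
\end{equation}

Next we control the under-represented region $\{W<\tau\}$. We use Theorem~5 of \citet{boucheron2003}, in the following form. Let $\Phi\geq0$ be a bounded function of independent variables, and obtain $\Phi^{(j)}$ by replacing the $j$th variable with an independent copy. Let $\E'$ denote expectation over the copies. If $\sum_j\E'(\Phi-\Phi^{(j)})_+^2\leq a\Phi$, then for all $y>0$,
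\begin{equation}\label{eq:blm}
\Pr(\Phi>\E\Phi+y)\leq\exp\Big(-\frac{y^2}{4a\E\Phi+2ay}\Big).
\end{equation}

\begin{lemma}\label{lem:cover}
Let $E\in\gE^0_\rho$, $s,t\geq1$ and $\tau\leq1/(8(1+\rho s/n))$. For a fixed set $R$, put $U=\bar P(R\cap\{W<\tau\})$. Then
\begin{enumerate}
\item[(a)] $\E U\leq e^{-s}\bar P(R)$;
\item[(b)] $U\leq8e^{-s}\bar P(R)+384t/n$ with probability at least $1-e^{-t}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T=\{x\in R:\rho\mu(x)\leq n/(8s)\}$. On $R\setminus T$, \eqref{eq:mu} gives $W\geq\mu>n/(8\rho s)\geq\tau$. Hence $U\leq\bar P(T\cap\{W<1/4\})$. For $x\in T$, the variables $w_{P_j}(x)$ are independent, have mean one, and lie in $[0,n/(8s)]$. The multiplicative Chernoff bound gives $\Pr(W(x)\leq1/2)\leq e^{-s}$. Integrating over $T$ proves (a).

For (b), let $\Phi=\int_T(1/2-W)_+^2\,d\bar P$. Then $U\leq16\Phi$ and $\E\Phi\leq e^{-s}\bar P(R)/4$. Replacing $P_j$ by $P_j'$ increases $W$ by at most $w_{P_j'}/n$. Since $v\mapsto(1/2-v)_+^2$ is convex and nonincreasing,
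\[
\Phi-\Phi^{(j)}\leq\frac2n\int_T(1/2-W)_+\,dP_j'.
\]
Square this, apply Jensen's inequality under $P_j'$, and use $\E'P_j'=\bar P$. The result is $\E'(\Phi-\Phi^{(j)})_+^2\leq4\Phi/n^2$, so \eqref{eq:blm} holds with $a=4/n$. For $y=\E\Phi+24t/n$, the fraction in \eqref{eq:blm} is at least $y/(6a)\geq t$. Thus $\Phi\leq2\E\Phi+24t/n$ with probability at least $1-e^{-t}$.
\end{proof}

Let $Q$ be a distribution on $X$. Let $\psi:[1,\infty)\to(0,\infty)$ be nondecreasing, with $\psi(st)\leq s^2\psi(t)$ for all $s,t\geq1$. Call a random set $A$ \emph{$(Q,\psi)$-thin} if, for all $t,u\geq1$ and every fixed $R$ with $Q(R)\leq e^u\psi(t)$,
\[
\Pr\big(Q(A\cap R)>600u^2\psi(t)\big)\leq3e^{-t}.
\]

\begin{lemma}\label{lem:local}
For $E\in\gE_\rho^0$, the error set of $\hat f$ is $(\bar P,\psi_i)$-thin for each of
\[
\psi_1(t)=\frac{d+t}n,\quad\psi_2(t)=\rho b(t),\quad\psi_3(t)=\Big(1+\frac{\rho t}n\Big)b(t),\quad\psi_4(t)=\Big(1+\frac\rho n\Big)b(t)+\frac tn.
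\]
\end{lemma}
\begin{proof}
Each $\psi_i$ is a polynomial of degree at most two with nonnegative coefficients, so it satisfies the growth condition. The case $i=1$ is \eqref{eq:first}. For $i\geq2$, take $\tau=b(t)/(16u\psi_i(t))$. Then \eqref{eq:thin} applies, and its right side is at most $192u^2\psi_i(t)$. It remains to show that $U\leq392\psi_i(t)$ with probability at least $1-e^{-t}$.

For $i=2$, we have $\tau\leq1/\rho\leq W$, so $U=0$. For $i=3$, Lemma~\ref{lem:cover} applies with $s=t+u\leq2tu$. Part (a) and Markov's inequality give $U\leq e^{-u}\bar P(R)\leq\psi_3(t)$ with the required probability. For $i=4$, it applies with $s=u$, and part (b) gives $U\leq8\psi_4(t)+384t/n\leq392\psi_4(t)$.
\end{proof}

The last lemma follows the conditioning argument of \citet{rawal2026}. We adjust the recursion to accommodate rates that are quadratic in $t$.

\begin{lemma}\label{lem:vote}
If $A$ is $(Q,\psi)$-thin and $A'$ is an independent copy, then $\E\, Q(A\cap A')^r\leq(C\psi(r))^r$ for every integer $r\geq1$.
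\end{lemma}
\begin{proof}
Let $H$ be an event of probability $\pi>0$, and put $g(x)=\Pr(x\in A\mid H)$. We first show that
\begin{equation}\label{eq:cond}
\int g^{3/2}\,dQ\leq C\psi(\ln(e/\pi)).
\end{equation}
For $i\geq1$, let $R_i=\{g>2^{-i}\}$, $t_i=\ln(2^{i+3}/\pi)$ and $z_i=Q(R_i)/\psi(t_i)$. The variable $Q(A\cap R_i)$ is at most $Q(R_i)$, and its mean given $H$ is at least $2^{-i}Q(R_i)$. Therefore
\[
\Pr\big(Q(A\cap R_i)\geq2^{-i-1}Q(R_i)\big)\geq2^{-i-1}\pi>3e^{-t_i}.
\]
If $z_i\geq e$, thinness with $u=\ln z_i$ now forces $2^{-i-1}z_i\leq600\ln^2z_i\leq Cz_i^{1/5}$. In all cases, then, $z_i\leq C2^{5i/4}$. Also $t_i\leq(i+3)\ln(e/\pi)$, so
\[
\int g^{3/2}\,dQ\leq\sum_{i\geq1}2^{-3(i-1)/2}Q(R_i)\leq C\psi(\ln(e/\pi))\sum_{i\geq1}2^{-i/4}(i+3)^2.
\]
This proves \eqref{eq:cond}. Since $\ln(e/\pi)\leq5r\pi^{-1/(4r)}$, its right side is at most $C\pi^{-1/(2r)}\psi(r)$.

For $0\leq j\leq r$, define
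\[
\pi_j(x_1,\dots,x_j)=\Pr(x_1,\dots,x_j\in A),\qquad I_j=\int\pi_j^{3/2+j/(2r)}\,dQ^j.
\]
Then $I_0=1$, and $I_r=\E\, Q(A\cap A')^r$ by Fubini's theorem. Fix $x_1,\dots,x_{j-1}$ with $\pi_{j-1}>0$, and let $H$ be the event that they all lie in $A$. We have $\pi_j=\pi_{j-1}g(x_j)$ and $g\leq1$, so
\[
\int\pi_j^{3/2+j/(2r)}\,dQ(x_j)\leq\pi_{j-1}^{3/2+j/(2r)}\int g^{3/2}\,dQ\leq C\psi(r)\,\pi_{j-1}^{3/2+(j-1)/(2r)}.
\]
Hence $I_j\leq C\psi(r)I_{j-1}$, and induction completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The three error sets are i.i.d., and the vote errs only where two of them meet. Replacing $n$ by $k\geq n/5$ multiplies each $\psi_i$ by at most $25$. Lemmas~\ref{lem:local} and~\ref{lem:vote} and the triangle inequality give
\[
\big(\E L_E(\vote)^r\big)^{1/r}\leq C\min_i\psi_i(r).
\]
The case $r=1$ is the bound in expectation, because $\min_{i\leq3}\psi_i(1)=\Gamma(1)(d+1)/(mn)$. For $t=\ln(1/\delta)$, Markov's inequality with $r=\lceil t\rceil\leq2t$ gives $L_E(\vote)\leq C\min_i\psi_i(t)$ with probability at least $1-\delta$.

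Let $\Sigma$ be the sum of the three terms in \eqref{eq:rate}. We may assume $\Sigma<1$, and it suffices to show $\min_i\psi_i(t)\leq2\Sigma$. If $\rho b(t)\leq1$, then $\Sigma\geq b(t)+\clip{t/n}\rho b(t)\geq\min\{\psi_2(t),\psi_3(t)\}$. If $\rho b(t)>1$, then $t<n$ and the third term equals $t/n$. In that case, $\rho\geq mn$ gives $\psi_1(t)\leq\Sigma$, while $\rho<mn$ gives
\[
\psi_4(t)\leq b(t)+\frac{\rho d}{mn^2}+\frac{2t}n\leq2\Sigma.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We first describe a family of environments that is also used in later appendices. Fix an \emph{anchor} point, a set $V$ of $D$ other points, and parameters $0<a\leq h$ and $q\in[0,1]$. To draw a domain, choose $N\in\{\lfloor qD\rfloor,\lceil qD\rceil\}$ with mean $qD$, and declare a uniformly random $N$-subset of $V$ \emph{heavy}. Heavy points have mass $h$, the remaining \emph{light} points of $V$ have mass $a$, and the anchor has the rest. We call this a \emph{two-level environment}.

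Each point of $V$ has mean mass $p=(1-q)a+qh$, and every domain gives $V$ mass at most $\min\{Dp+h,Dh\}$. The parameters are \emph{admissible} if this minimum is at most $1/2$. The density ratio is then at most $h/a$ on $V$ and at most $2$ at the anchor. If $h=a$, there is only one domain.

Among integer-valued variables with mean $qD$, the variable $N$ has the least variance. Comparison with the binomial distribution gives $\operatorname{Var}N\leq Dq(1-q)$. By exchangeability, the heavy indicators have nonpositive covariances, so
\begin{equation}\label{eq:neg}
\Pr(x\text{ and }x'\text{ are both light})\leq(1-q)^2\qquad\text{for distinct }x,x'\in V.
\end{equation}
We will often use $1-v\geq e^{-2v}$ for $0\leq v\leq1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Replacing $\rho\in(1,2)$ by $1$ changes the rate by at most a factor of two, so assume $\rho=1$ or $\rho\geq2$. Put $t=\ln(1/\delta)$, $b=b(t)$ and $D=d-1$. Take a shattered set consisting of an anchor and a set $V$ of size $D$. As in \citet{ehrenfeucht1989}, label $V$ uniformly at random, independently of the marginals.

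Let $Y$ be the $\bar P$-mass of the points of $V$ that are absent from the sample. Given the sample and the learner's randomness, their labels remain uniform. By symmetry, the risk is at least $Y/2$ with conditional probability at least $1/2$. Thus $\Pr(Y\geq y)>2\delta$ implies that, for some fixed labelling, the risk is at least $y/2$ with probability greater than $\delta$. We give two choices of marginals.

\emph{A rare domain.} If $t\geq d$, let $V'$ be one point of $V$ and put $a=\clip{t/(mn)}/8$. Otherwise, let $V'=V$ and put $a=\clip{D/(mn)}/8$. In both cases $a\geq\clip b/32$. Put $h=\min\{\rho a,1/2\}\geq\clip{\rho b}/32$ and $q=\clip{t/n}/8$. Use two domains, which spread total masses $a$ and $h$ uniformly over $V'$ and place the rest on the anchor. Draw the second with probability $q$.

With probability at least $e^{-t/4}$, the second domain is never drawn. Condition on this event. If $t\geq d$, the point of $V'$ is unseen with probability at least $e^{-t/4}$. If $t<d$, the expected number of examples in $V'$ is at most $D/8$, so at least half of $V'$ is unseen with probability at least $3/4$. Consequently, with probability at least $\frac34\sqrt\delta>2\delta$,
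\[
Y\geq\tfrac12\big((1-q)a+qh\big)\geq c\big(\clip b+\clip{t/n}\clip{\rho b}\big).
\]

\emph{Rarely heavy points.} If $D>mn$, then $\clip b=1$ and we are done. Otherwise, use the two-level environment on $V$ with
\[
q=\frac1{8n},\qquad h=\frac18\min\Big\{1,\frac\rho{mn},\frac nD\Big\},\qquad a=\frac h\rho.
\]
It is admissible because $Da\leq1/8$, $Dqh\leq1/64$ and $h\leq1/8$. A given point is seen with probability at most $nq+mna\leq1/4$. With probability at least $1/2>2\delta$, at least half of $V$ is therefore unseen, and then
\[
Y\geq\frac{Dqh}2=\frac1{128}\clip{\frac Dn\clip{\frac\rho{mn}}}.
\]

One of the two bounds on $Y$ is at least $c\,\eps(t)$. The statement in expectation follows by taking $\delta=1/8$, since $\eps(t)\geq\eps_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:erm} and Proposition~\ref{prop:split}}\label{app:erm}
\begin{proof}[Proof of Theorem~\ref{thm:erm}(i)]
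We may assume $\eps_0<1$, so that $mn\leq e^\ell\Gamma(1)d$. Take $R=X$ and $u=\ell$. If $\Gamma(\ell)=m$, then \eqref{eq:first} applies for every $t\geq1$, and integrating its tail gives the bound $Cd\ell/n$.

Otherwise, put $\tau=1/(8\Gamma(\ell))$. Now \eqref{eq:thin} applies for every $t\geq1$, and gives
\[
\E\bar P(A\cap\{W\geq\tau\})\leq C\,\Gamma(\ell)\frac{d\ell}{mn}.
\]
If $\Gamma(\ell)=\rho$, the set $\{W<\tau\}$ is null. If $\Gamma(\ell)=1+\rho\ell/n$, its expected mass is at most $e^{-\ell}\leq\eps_0$ by Lemma~\ref{lem:cover}(a).
\end{proof}

We now define $\gF_d$. The feature space is a disjoint union of blocks, one for each integer $K\geq1$. Block $K$ has an anchor and $d$ rows of $K+1$ points. For $\theta\in\{1,\dots,K+1\}^d$, the classifier $f_{K,\theta}$ is positive at the anchor of block $K$ and at position $\theta_i$ of each row $i$ of that block. It is negative everywhere else.

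One point from each row of a block forms a shattered set. Conversely, a shattered set lies in one block and has at most one point per row. If it has two or more points, it excludes the anchor. The VC dimension is therefore $d$.

Let $E_\theta$ be the two-level environment on block $K$, labelled by $f_{K,\theta}$, in which $V$ consists of the $dK$ negative points of the block.

\begin{lemma}\label{lem:hidden}
Suppose $(a,h,q)$ is admissible for $D=dK$, and $K(1-q)^n(1-a)^{mn}\geq1$. Every proper learner for $\gF_d$ has expected transfer risk at least $dp/4$ on some $E_\theta$.
\end{lemma}
\begin{proof}
Let $Z$ count the negative points of a given row that are light in every training domain and are never sampled. Each point qualifies with probability $\pi=(1-q)^n(1-a)^{mn}$. By \eqref{eq:neg} and $1-2a\leq(1-a)^2$, two distinct points both qualify with probability at most $\pi^2$. Hence
\begin{equation}\label{eq:second}
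\Pr(Z>0)\geq\frac{(\E Z)^2}{\E Z^2}\geq\frac{K\pi}{1+K\pi}\geq\frac12.
\end{equation}

Draw $\theta$ uniformly. A sample has likelihood zero under $E_\theta$ if it contains position $\theta_i$ of some row $i$. If it avoids both $\theta$ and $\theta'$, its two likelihoods are equal: exchanging $\theta_i$ and $\theta_i'$ in every row fixes the sample and maps $E_\theta$ to $E_{\theta'}$. The posterior of $\theta_i$ is thus uniform on the unseen positions of row $i$.

By \eqref{eq:second}, each row has at least two unseen positions with probability at least $1/2$. For an output from block $K$, every such row contributes at least $p/2$ to the posterior risk. An output from another block errs at the anchor, at a cost of at least $1/2\geq dp$. Averaging over the sample gives $dp/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}(ii)]
At the cost of a constant factor, assume again that $\rho=1$ or $\rho\geq2$. If $\ell\leq\ell_0$, Theorem~\ref{thm:lower} gives a constant lower bound. Otherwise, put $\Gamma=\Gamma(\ell)$ and $\eta=\Gamma d\ell/(mn)$. Since $\Gamma\leq\ell\,\Gamma(1)$, we have $\eta\leq\ell^2e^{1-\ell}$. Choose
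\[
K=\lceil e^{\ell/2}\rceil,\qquad a=\frac\ell{8mn},\qquad q=\frac{\clip{\ell/n}}8,\qquad h=a\max\Big\{1,\frac{\Gamma-1}{\clip{\ell/n}}\Big\}.
\]
The definition of $\Gamma$ gives $h\leq\rho a$. Also $a\Gamma/8\leq p\leq a\Gamma$, so $\eta/64\leq dp\leq\eta/8$.

For $\ell_0$ large enough, $K\eta\leq1$. Thus $dKp\leq1/8$ and $a\Gamma\leq1/8$. If $\ell\geq n$, then $h\leq a\Gamma\leq1/8$. If $\ell<n$, then $\Gamma\leq m$ gives $h\leq\max\{a,amn/\ell\}\leq1/8$. The parameters are therefore admissible, and $E_\theta\in\gE_\rho^0$. Finally, $(1-q)^n(1-a)^{mn}\geq e^{-\ell/2}$, so Lemma~\ref{lem:hidden} gives the lower bound $\eta/256$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
Use $E_\theta$ with every $\theta_i=K+1$, and with
\[
K=\lceil e^{\ell/2}\rceil,\qquad a=\frac1{8mn},\qquad h=\rho a\leq\frac18,\qquad q=\frac\ell{8n}.
\]
The assumptions give $\rho/n\leq\Gamma(1)\leq2\rho/n$, and hence $\ell\eps_0/128\leq dp\leq\ell\eps_0$. For $\ell_0$ large enough, the parameters are admissible and $Ke^{-\ell}\leq1/16$. In each row with no positive example, let the ERM rule select the first unseen position.

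The argument for \eqref{eq:second}, with $\pi=(1-q)^n$, shows that a given row has a negative point that is light in every training domain with probability at least $1/2$. Condition on such domains, and let $x$ be the first such point. It is unseen with probability at least $7/8$. Each earlier point is heavy in some domain, so a given subsample misses it with probability at most $e^{-hm/4}\leq e^{-\ell}$.

By Markov's inequality, with probability at least $7/8$ a strict majority of the subsamples contain all the earlier points. When both events hold, the vote errs at $x$. Summing over rows gives expected risk at least $3dp/8$.
\end{proof}

\section{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}
\begin{proof}
In this proof, $W$ refers to one group of $k$ domains. Let $I(z)$ indicate that the model trained on this group misclassifies $z=(x,y)$, and put $g(z)=\E I(z)$. By the Cauchy--Schwarz inequality,
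\[
g(z)^2\leq\E[I(z)W(z)]\;\E[1/W(z)].
\]
The voters are independent, so the vote has expected transfer risk at most $3\int g^2\,d\bar P$. Moreover, $\int\E[IW]\,d\bar P=\eps_{\mathrm{in}}$. It remains to bound $\E[1/W(z)]$. On $\gE_\rho^{\mathrm{avg}}$, it is at most $\rho$ by convexity.

On $\gE_\rho$, let $\xi_j=w_{P_j}(z)/\mu(z)\in[1,\rho]$, and let $\bar\xi$ be the average of $\xi_1,\dots,\xi_k$. Obtain $\bar\xi'$ by replacing $\xi_1$ with an independent copy $\xi_1'$. We have $\E[\xi_1'/\bar\xi]=\E[1/W(z)]$ and, by symmetry, $\E[\xi_1/\bar\xi]=1$. Exchanging $\xi_1$ and $\xi_1'$ gives
\[
\E\frac1{W(z)}-1=\frac12\E\Big[(\xi_1'-\xi_1)\Big(\frac1{\bar\xi}-\frac1{\bar\xi'}\Big)\Big]=\frac1k\E\Big[\frac{(\xi_1-\xi_1')^2}{\bar\xi\,\bar\xi'}\ind(\xi_1>\xi_1')\Big].
\]
When $\xi_1>\xi_1'$, we have $(\xi_1-\xi_1')^2\leq(\xi_1-1)^2\leq\kappa\xi_1$. Since $\bar\xi'\geq1$, the last expression is at most $(\kappa/k)\E[\xi_1/\bar\xi]=\kappa/k$.
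\end{proof}

\section{Proof of Theorem~\ref{thm:avg}}\label{app:avg}
\begin{proof}
(i) Within a group of $k$ domains, form three disjoint subsamples, each with $m'=\lfloor m/3\rfloor$ examples from every domain. Let $\gA$ be the majority vote of the three resulting ERMs. Given the domains, their error sets are i.i.d. Let $Q$ be the mixture of these domains. Lemma~\ref{lem:net}, with the examples outside $R$ discarded, shows that the error sets are $(Q,\psi)$-thin for $\psi(t)=(d+t)/(m'k)$. Lemma~\ref{lem:vote} with $r=1$ gives $\eps_{\mathrm{in}}\leq Cd/(mn)$. Now apply Theorem~\ref{thm:transfer} to $\gA$.

(ii) Lemma~\ref{lem:net} with $u=\ln(e+mn/d)$, applied given the domains, yields $\E\hat P(A)\leq\eta$ for $\eta=Cdu/(mn)$. If $W(x)<\tau$, then $w_{P_j}(x)<n\tau$ for every $j$. By independence and Markov's inequality, this has probability at most $(\rho n\tau)^n$. Hence
\[
\E\bar P(A)\leq\eta/\tau+(\rho n\tau)^n.
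\]
Choosing $\tau$ so that $\rho n\tau=(\rho n\eta)^{1/(n+1)}$ gives the bound $2(\rho n\eta)^{n/(n+1)}$.

(iii) Put $v=(3d/(mn))^{1/(n+1)}\leq1/2$, and use $E_\theta$ with
\[
a=\frac1{2mn},\qquad h=\frac av,\qquad q=1-v,\qquad K=\lceil2v^{-n}\rceil\leq3v^{-n}.
\]
These parameters are admissible, because $dKh\leq3dav^{-n-1}=1/2$. At a point of $V$, the average density ratio is $p(v/a+q/h)\leq2$. At the anchor, every ratio is at most $2$. Thus $E_\theta\in\gE_2^{\mathrm{avg}}$. Bernoulli's inequality gives $K(1-q)^n(1-a)^{mn}\geq Kv^n/2\geq1$. Lemma~\ref{lem:hidden} now gives the lower bound $dp/4\geq dh/8=v^n/48$.
\end{proof}

\section{Proof of Theorem~\ref{thm:agnostic}}\label{app:agnostic}
We use two classical facts. First, for $N$ independent examples, the expected uniform deviation of the empirical risks from their means is at most $C\sqrt{d/N}$. This follows by symmetrisation and chaining \citep[Chapter~13]{boucheron2013}, neither of which requires identical distributions. Second, for the class of all labellings of $J$ points, every learner given $N$ i.i.d.\ examples has worst-case expected excess risk at least $c\langle\sqrt{J/N}\rangle$ \citep[Chapter~5]{anthony1999}.

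\begin{proof}
\emph{Upper bound.} Let $\hat L$ be the pooled empirical risk. Following \citet{gouk2022}, we bound the excess risk of ERM by
\[
\E\sup_{f\in\gF}\big(L_{\bar P}(f)-L_{\hat P}(f)\big)+\E\sup_{f\in\gF}\big(L_{\hat P}(f)-\hat L(f)\big).
\]
The second term is at most $C\sqrt{d/(mn)}$. By Jensen's inequality, the first can only increase if each $L_{P_j}(f)$ is replaced by the loss on one example from $P_j$. It is therefore at most $C\sqrt{d/n}$.

The first term is also at most the expected total variation distance between $\hat P$ and $\bar P$, which we bound in the spirit of soft covering \citep{wyner1975}. By \eqref{eq:mu}, $\E[(\rho\mu-w_P)(w_P-\mu)]\geq0$. Hence $\operatorname{Var}w_P\leq(\rho\mu-1)(1-\mu)\leq\kappa/4$ pointwise, and
\[
\frac12\int\E|W-1|\,d\bar P\leq\frac14\sqrt{\frac\kappa n}.
\]

\emph{Lower bound without covariate shift.} Consider all labellings of $\{1,\dots,d\}$. Environments with a single domain give the lower bound $c\langle\sqrt{d/(mn)}\rangle$. For the other term, put
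\[
J=\min\{d,\lfloor\rho\rfloor\},\qquad\gamma=\frac{\rho-1}{\rho-1+2J}\geq\frac{\rho-1}{3\rho}.
\]
Let $Q_0$ be uniform on $\{1,\dots,J\}\times\{-1,1\}$, and let $Q$ be any distribution on this set. Generate a domain by drawing $z\sim Q$ and returning $(1-\gamma)Q_0+\gamma\delta_z$, where $\delta_z$ is the point mass at $z$. All density ratios are at most $1+2J\gamma/(1-\gamma)=\rho$.

Every classifier has risk $1/2$ under $Q_0$, so the excess transfer risk is $\gamma$ times the excess risk under $Q$. The training set can be simulated from $n$ draws from $Q$. This gives the lower bound $c\gamma\langle\sqrt{J/n}\rangle$. If $\rho\geq2$, then $\gamma\geq1/6$ and $J\geq\min\{d,\kappa\}/2$. If $\rho<2$, then $J=1$ and $\gamma\geq\sqrt\kappa/5$. The larger of the two lower bounds is thus at least $c\,\eps_{\mathrm{mis}}$.

\emph{Enforcing covariate shift.} Let $X=\{1,\dots,d\}\times\{1,\dots,2M\}$, and call the second coordinate the tag. Let $\gF$ contain all functions of the first coordinate. For each $i$, independently label a uniformly random half of the tags positive and the other half negative. Lift a domain to $X$ by drawing $(i,y)$ from it and attaching a uniform tag among those labelled $y$ for $i$. Lifting preserves density ratios and the risks of members of $\gF$. The lifted domains share one labelling function, so the lifted environments lie in $\gE_\rho$.

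Condition on the pairs $(i,y)$ of the $mn$ training examples and of one test example, and average over the random labelling. Given that no two examples with the same $i$ share a tag, the tags are uniform over all such assignments. The same is true of independent uniform tags. Under either law, a collision has probability at most $(mn+1)^2/M$, so this also bounds their total variation distance.

Any learner for the lifted problem therefore yields a learner for the original problem, by attaching independent uniform tags. Its expected risk differs from that of the lifted learner, averaged over labellings, by at most $(mn+1)^2/M$. For $M$ large enough, half of the lower bound above carries over to some fixed labelling.
\end{proof}

\end{document}
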